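# Three linear inequalities obstruct conic convexification of bounded monomials with small exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belotti, and later Yang and Zhang, found the conic convex hull of a monomial with positive exponents that is bounded in value and restricted to a two-variable cone. We show that no such description is possible under general linear constraints. Fix value bounds $0<\ell<u$, a number $\beta_0>1$ and an integer $d\ge3$. Suppose that the sufficiently small exponents of a monomial add up to at least $\beta_0$. We construct two homogeneous linear inequalities and one inhomogeneous one over which its upper envelope has no exact finite formulation by linear matrix inequalities of any size, together with o-minimally definable convex constraints in at most $d$ variables. The case $d=3$ already covers all second-order, power and exponential cones. For that case we also give an explicit instance: $(x_1\cdots x_{24})^{1/12}$ on an eight-dimensional simplex. In contrast, a formulation with $d=3$ always exists if the degree is at most one, if all constraints are homogeneous, or if only the lower envelope is required.

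**Keywords:** Convex envelope; monomial; conic representation; spectrahedral shadow; global optimization

**AMS Classification 2020:** 90C26; 90C22; 52A20; 14P10

## 1. Introduction

Let

$$f(x)=\prod_{k=1}^n x_k^{a_k},\qquad a\in\mathbb R^n_{++},\qquad \beta:=\sum_{k=1}^n a_k. \tag{1}$$

For a polyhedron $P\subseteq\mathbb R^n_+$ and bounds $0<\ell<u<\infty$, put

$$T:=\{x\in P:\ \ell\le f(x)\le u\}. \tag{2}$$

The upper envelope of $f$ on $T$ is described by

$$\mathcal E^+(T):=\operatorname{conv}\{(x,z):x\in T,\ z\le f(x)\}. \tag{3}$$

The lower hull $\mathcal E^-(T)$ and the graph hull $\mathcal G(T)$ are defined in the same way, with $z\ge f(x)$ and $z=f(x)$.

Belotti [1] considered the two-variable cone, which confines one ratio $x_j/x_i$ to an interval. He described $\mathcal E^+(T)$ by power-cone inequalities and found $\mathcal E^-(T)$ for $n=2$. Yang and Zhang [2] proved that the lower envelope is flat for $n\ge3$, and they list further side constraints among the limitations of their result.

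In applications a monomial comes with variable bounds, model constraints and branching inequalities. The question behind both papers is therefore whether its exact hull over a polyhedron can be passed to a conic solver. We answer this question in the negative, for a very generous notion of solver.

Call a convex set *$d$-representable* if it has a finite extended formulation consisting of linear matrix inequalities of any size and of definable convex constraints, each on at most $d$ affine expressions. Section 2.1 gives the precise definition. Every formulation by linear, second-order, semidefinite, power and exponential cones is a $3$-representation.

**Theorem 1.1** (Three inequalities suffice). *Let $\beta_0>1$, $0<\ell<u<\infty$ and $d\ge3$. There is $\delta>0$ with the following property. If $a\in\mathbb R^n_{++}$ satisfies*

$$\sum_{k:\,a_k\le\delta}a_k\ \ge\ \beta_0, \tag{4}$$

*then there are $b^1,b^2,b^3\in\mathbb R^n$ such that, for*

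$$P=\{x\in\mathbb R^n_+:\ b^1\cdot x\le0,\ \ b^2\cdot x\le0,\ \ b^3\cdot x\le1\}, \tag{5}$$

*neither $\mathcal E^+(T)$ nor $\mathcal G(T)$ is $d$-representable. The same holds for $P\cap[0,M]^n$ whenever $M$ is large enough.*

The exponents may be rational. For every $\beta>1$, the theorem applies to $(x_1\cdots x_n)^{\beta/n}$ for all large $n$. Since $d$ is arbitrary, no finite list of definable cones added to semidefinite programming describes all monomial hulls. With more constraints there is a small explicit instance.

**Theorem 1.2** (The squared geometric mean). *Let $d\ge3$ be odd and let $f=(x_1\cdots x_{8d})^{1/(4d)}$. There is a simplex $P\subset\mathbb R^{8d}_{++}$ of dimension $2d+2$, with rational vertices, such that neither $\mathcal E^+(P)$ nor $\mathcal G(P)$ is $d$-representable.*

Section 3.3 shows that $\mathcal E^+(T)$ is $3$-representable if $\beta\le1$ or if $P$ is a cone. So neither the degree condition nor the inhomogeneous inequality can be removed. It also shows that $\mathcal E^-(T)$ is always $3$-representable. The lower envelope was the open side on two-variable cones, but on general polyhedra the obstruction lies in the upper envelope.

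The proof starts from Heron's formula, which writes the squared area of a triangle as a product of four linear forms in its sides. With two sides fixed, the area is largest when they form a right angle. This produces monomials whose graph touches a hyperplane along a curved ridge. We place a facet of the domain along the ridge and magnify the hull there. The limit is governed by one polynomial on a half-plane, for which a symmetry argument excludes every $d$-representation.

Earlier exact results point in the opposite direction. Bounded bilinear terms on a box have second-order cone hulls [3], and Santana and Dey [4] proved the same for any quadratic equation over any polytope. Multilinear monomials on a box have polyhedral hulls; see [5] for recent explicit descriptions. We know of no earlier example of a monomial on a polyhedron without a conic hull.

Scheiderer [6] found the first convex semialgebraic sets without a semidefinite representation. Later examples include separable states [7], copositive cones [8] and certain hyperbolicity cones [9]. Fawzi [10], Averkov [11] and Saunderson [12] exclude products of small cones by neighborliness, an argument that cannot exclude semidefinite blocks of unrestricted size. From this literature we take the factorization theorem of Gouveia, Parrilo and Thomas [13] and the idea of examining a factorization at a generic point [6,7]. Our argument works at a generic *boundary* point, where the factors need not be smooth. Products of powers of linear forms with non-isolated critical points are known in the theory of hyperplane arrangements [14].

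Section 2 proves the obstruction and a local criterion for it. Section 3 proves Theorems 1.2 and 1.1 and the positive results. Section 4 gives further consequences and limitations.

## 2. Methods

### 2.1. Notation and preliminaries

*Definable* means definable with parameters in a fixed o-minimal expansion of the real exponential field. By Wilkie's theorem [15] one may take that field itself. Semialgebraic sets, the exponential cone and power cones with real exponents are all definable.

We use the following standard facts [16, Chapters 3, 4 and 6]:

- Definable families of nonempty sets admit definable choice functions.
- Bounded definable functions of one variable have one-sided limits.
- A definable function on an open set is continuous off a definable set of smaller dimension.
- The frontier $\overline Z\setminus Z$ of a nonempty definable set $Z$ has smaller dimension than $Z$.

Write $\mathbb H:=\mathbb R\times(0,\infty)$.

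**Lemma 2.1** (Generic boundary limits). *A bounded definable function $\psi:\mathbb H\to\mathbb R$ has a limit at $(\kappa_0,0)$ for all but finitely many $\kappa_0$.*

*Proof.* The discontinuities of $\psi$ lie in a set of dimension at most one, whose frontier is finite. Hence, for all but finitely many $\kappa_0$, the function is continuous on small half-discs at $(\kappa_0,0)$. Its cluster values there then form an interval. The triples $(\kappa_0,0,y)$ with $y$ a cluster value lie in the frontier of the graph of $\psi$, which has dimension at most one. So only finitely many of these intervals have positive length. $\square$

A convex set is **$d$-representable** if it is an affine image of a set

$$Q=\{y\in\mathbb R^m:\ \mathcal A_j(y)\in C_j,\ j=1,\dots,J\}, \tag{6}$$

where the maps $\mathcal A_j$ are affine and each $C_j$ is either a cone of positive semidefinite matrices or a definable convex subset of $\mathbb R^d$. The property is preserved by affine images, intersections, affine slices and the addition of a ray. In particular, if $\mathcal G(T)$ is $d$-representable, then so is $\mathcal E^+(T)$. The property weakens as $d$ grows, so **in the proofs of the negative results $d\ge3$ is odd**.

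A *kernel* is a function $k:Y\times X\to\mathbb R$. Its *rank* is the dimension of the span of the functions $k(y,\cdot)$. A rank bound is expressed by the vanishing of minors. It therefore survives pointwise limits and separate substitutions in the two arguments.

A kernel is **$d$-split** if it is a finite sum

$$\sum_i h_i^2+\sum_j\phi_j, \tag{7}$$

where all $h_i$ and $\phi_j$ are definable kernels, each $h_i$ has finite rank, and each $\phi_j$ is nonnegative of rank at most $d+1$.

The next lemma is a definable form of the factorization theorem of [13].

**Lemma 2.2** (Factorization). *Let $K\neq\emptyset$ be $d$-representable. Then the kernel $(\Lambda,x)\mapsto\Lambda(x)$ is $d$-split, where $x$ ranges over $K$ and $\Lambda$ over the affine functions nonnegative on $K$.*

*Proof.* Write $K=\pi(Q)$ with $Q$ as in (6), and take $y_0$ in the relative interior of $Q$. Replace each $C_j$ by its face containing $\mathcal A_j(y_0)$ in its relative interior. This leaves $Q$ unchanged, and faces of semidefinite cones are again semidefinite cones.

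By convex duality [17, Theorem 16.3], each $\Lambda$ now satisfies $\Lambda\circ\pi=\sum_j\Lambda_j\circ\mathcal A_j$ with affine functions $\Lambda_j\ge0$ on $C_j$. Choose the $\Lambda_j$ definably in $\Lambda$, and choose a preimage $y(x)\in Q$ definably in $x$. Then

$$\Lambda(x)=\sum_j\Lambda_j\big(\mathcal A_j(y(x))\big).$$

If $C_j\subseteq\mathbb R^d$, the $j$th term is a nonnegative kernel of rank at most $d+1$. On a semidefinite cone we have $\Lambda_j(X)=\|B^{1/2}X^{1/2}\|_F^2+b$ with $B\succeq0$ and $b\ge0$. Each entry of $B^{1/2}X^{1/2}$ is a kernel of finite rank, and $b$ has rank at most one. $\square$

### 2.2. A half-plane obstruction

Put

$$p(s):=s(s+1)\cdots(s+d-1),\qquad F(s,v):=v^2-2sv+p(s)^2. \tag{8}$$

Then $F\ge0$ for $v\ge0$. This is clear for $s\le0$, and for $s\ge0$ it follows from $p(s)\ge s$.

The half-plane $\mathbb H$ is a group under

$$(\kappa,\lambda)(s,v):=(\kappa+\lambda s,\ \lambda v).$$

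The same formula defines an action of $\mathbb H$ on $\mathbb R^2$.

**Theorem 2.3** (Half-plane obstruction). *The kernel $(\gamma,\xi)\mapsto F(\gamma^{-1}\xi)$ on $\mathbb H\times\mathbb H$ is not $d$-split.*

*Proof.* Suppose that it has a decomposition (7). Let $\mathbb H_{\mathbb Q}$ be the subgroup of rational points.

*Step 1: an invariant decomposition.* Let $k$ be one of the kernels $h_i,\phi_j$, and let $\xi\in\mathbb H_{\mathbb Q}$. At $(\gamma,\gamma\xi)$ the sum (7) equals $F(\xi)$, so $\gamma\mapsto k(\gamma,\gamma\xi)$ is bounded and definable. There are countably many pairs $(k,\xi)$. By Lemma 2.1 there is $\kappa_0$ for which all the limits

$$\tilde k(\xi):=\lim_{\gamma\to(\kappa_0,0)}k(\gamma,\gamma\xi)$$

exist.

Fix $\gamma'\in\mathbb H_{\mathbb Q}$. If $\gamma\to(\kappa_0,0)$, then also $\gamma\gamma'\to(\kappa_0,0)$. Hence

$$k(\gamma\gamma',\gamma\xi)\longrightarrow\tilde k(\gamma'^{-1}\xi).$$

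The left translates of $\tilde k$ therefore span a space $V$ whose dimension is at most the rank of $k$. With $H_i:=\tilde h_i$ and $\Phi_j:=\tilde\phi_j\ge0$, we obtain

$$F=\sum_iH_i^2+\sum_j\Phi_j\qquad\text{on }\mathbb H_{\mathbb Q}. \tag{9}$$

*Step 2: polynomial dependence on $s$.* For rational $\kappa$ and rational $\lambda>0$, the space $V$ carries the invertible operators

$$S_\kappa\psi(s,v):=\psi(s+\kappa,v),\qquad D_\lambda\psi(s,v):=\psi(\lambda s,\lambda v).$$

They satisfy $D_\lambda S_\kappa D_\lambda^{-1}=S_{\kappa/\lambda}$, so all $S_\kappa$ with $\kappa>0$ are conjugate. In particular $S_1$ is conjugate to $S_1^2$, and its eigenvalues are roots of unity. Some power of $S_1$ is thus unipotent, and by conjugacy every $S_\kappa$ with $\kappa>0$ is unipotent.

The identity $(S_\kappa-1)^{\dim V}=0$ shows that $\psi(\cdot,v)$ is a polynomial of degree less than $\dim V$ on $\kappa\mathbb Z$, for every $\psi\in V$. Taking $\kappa=1/m!$ for all $m$ gives the same statement on $\mathbb Q$.

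We regard these polynomials as functions of real $s$, and (9) persists by continuity. Since $H_i^2\le F$, we have $\deg_sH_i\le d$. Each $\Phi_j$ has degree at most $d$ and is nonnegative. As $d$ is odd, $\deg_s\Phi_j\le d-1$.

*Step 3: comparing small and large $v$.* Fix $H=H_i$ and divide it by $p$:

$$H(s,v)=e(v)p(s)+R(s,v),\qquad R(s,v)=\sum_{k<d}r_k(v)s^k.$$

At each root of $p$ we have $R^2=H^2\le F=O(v)$ as $v\to0$. Lagrange interpolation gives

$$r_k(v)=O(v^{1/2})\qquad(v\to0). \tag{10}$$

For $v\ge1$ and $|s|\le v^{1/d}$ we have $F=O(v^2)$, so $H=O(v)$. The coefficient of $s^k$ in $H$ is therefore $O(v^{1-k/d})$. In particular $e(v)=O(1)$, and

$$r_k(v)=O(v^{1-k/d})\qquad(v\to\infty). \tag{11}$$

Let $d/2<k<d$, and choose $\alpha$ with $1-k/d<\alpha<1/2$. By (10) and (11), the sequence $2^{-\alpha m}r_k(2^m)$, $m\in\mathbb Z$, tends to zero at both ends.

The coefficient functions of the members of $V$ span a finite-dimensional space. This space contains $r_k$ and is invariant under $v\mapsto2^{\pm1}v$. Hence the shifts of our sequence span a finite-dimensional space of sequences that vanish at both ends. If this span were nonzero, its complexification would contain an eigenvector of the shift. Such an eigenvector is a nonzero two-sided geometric sequence, which cannot vanish at both ends. Thus $r_k(1)=0$, and

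$$\deg_sR(s,1)\le(d-1)/2.$$

*Step 4: the contradiction.* Let $R_i$ be the remainder of $H_i$. The polynomial

$$\sum_iR_i(s,1)^2+\sum_j\Phi_j(s,1)$$

is nonnegative and has degree at most $d-1$. By (8) and (9), it agrees with $1-2s$ at the $d$ roots of $p$. It therefore equals $1-2s$, which is negative at $s=1$. $\square$

### 2.3. A local criterion

Let $L\subseteq\mathbb R^n$ be an affine subspace and let $x^\circ\in L\cap\mathbb R^n_{++}$. Let $(\tau,w,\zeta,\eta)$ be affine coordinates on $L$, where $w$ is a vector and the scalars $\tau,\zeta,\eta$ vanish at $x^\circ$. Let $\omega(\tau)$ be a definable analytic curve with $\omega(0)=w(x^\circ)$. Put

$$r:=w-\omega(\tau),\qquad\varrho:=\|(r,\zeta,\eta)\|.$$

The curve $\varrho=0$ is the *ridge*. Let $g=\Lambda_0-\tilde f$, where $\Lambda_0$ is affine and $\tilde f$ is a positive multiple of $f$. Consider the following conditions near $x^\circ$.

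**(H1)** There are analytic functions $A=1+\tau+O(\tau^2)$ and $B=1-\tau+O(\tau^2)$ of $\tau$ such that

$$g=g_0(\tau,w)+\frac{\zeta^2}{A(\tau)}+\frac{\eta^2}{B(\tau)}+O(\varrho^3).$$

**(H2)** $g_0\ge c\|r\|^2$ for some $c>0$, and $g_0(\tau,\omega(\tau))=O(|\tau|^{6d+3})$.

**(H3)** There are affine functions $\pi_0,\dots,\pi_{2d}$ of $(\tau,w)$ and a constant $C_0>0$ such that

$$|\pi_k(\tau,\omega(\tau))-\tau^k|\le C_0|\tau|^{2d+1}.$$

Condition (H3) holds as soon as $2d+1$ affine functions have nonzero Wronskian along the ridge at $\tau=0$.

**Proposition 2.4** (Ridge criterion). *Assume (H1)–(H3). There is an open neighborhood $\mathcal U$ of $x^\circ$ in $L$ with the following property. Let $T\subseteq L\cap\mathbb R^n_+$ be a definable subset of the half-space $\{\zeta\ge\eta\}$ that contains all points of this half-space near $x^\circ$. Suppose that, for some $c'>0$,*

$$g(x)\ge c'(1+\|x\|)\qquad\text{for all }x\in T\setminus\mathcal U. \tag{12}$$

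*Then $\mathcal E^+(T)$ is not $d$-representable.*

*Proof.* Rescaling $z$, we may form $\mathcal E^+(T)$ with $\tilde f$. Choose a bounded $\mathcal U$ on which (H1)–(H3) hold uniformly and on which

$$A,B\in[\tfrac12,2],\qquad 3C_0|\tau|\le1,\qquad g\ge c''\varrho^2$$

for some $c''>0$.

*Step 1: tilting the supporting hyperplane.* Fix $\gamma=(\kappa,\lambda)\in\mathbb H$. Implied constants below may depend on $\gamma$. Put

$$q(s):=\lambda^2p\big((s-\kappa)/\lambda\big)^2-(s-\kappa)^2.$$

This polynomial has degree $2d$ and leading coefficient $q_*>0$, and

$$\lambda^2F(\gamma^{-1}(s,v))=(v-s+\kappa)^2+q(s). \tag{13}$$

For small $\varepsilon>0$ set $\sigma:=\varepsilon^{3d+1}$ and $m_\pm:=\sigma(\varepsilon^{-1}\pm\kappa)$. Let $\hat A,\hat B$ be the Taylor polynomials of degree $2d$ of $A,B$. Define numbers $Q_k$ by

$$\sum_{k=0}^{2d}Q_k\tau^k:=m_-^2\hat A(\tau)+m_+^2\hat B(\tau)+2\sigma^2q(\tau/\varepsilon).$$

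Then $\sum_k|Q_k|=(2q_*+o(1))\sigma^2\varepsilon^{-2d}$. Put

$$g_\varepsilon:=g-2m_-\zeta-2m_+\eta+\sum_kQ_k\pi_k.$$

The difference $g_\varepsilon-g$ is affine, and its coefficients tend to zero.

*Step 2: magnification.* Introduce variables $s,y,v$ by

$$\tau=\varepsilon s,\qquad\zeta=\sigma(\varepsilon^{-1}+y+v),\qquad\eta=\sigma(\varepsilon^{-1}+y-v).$$

They do not depend on $\gamma$, and $\zeta\ge\eta$ means $v\ge0$. At points of $\mathcal U$ with $\varrho=O(\sigma\varepsilon^{-d})$, completing squares gives

$$\sigma^{-2}g_\varepsilon=\sigma^{-2}g_0+\Theta+2q(s)+e, \tag{14}$$

where

$$\Theta:=\frac{(\zeta-m_-A)^2}{\sigma^2A}+\frac{(\eta-m_+B)^2}{\sigma^2B},\qquad |e|\le3C_0q_*|\tau|s^{2d}+O(\varepsilon).$$

The error has three sources:

- The remainders in (H3) contribute at most $(2q_*+o(1))C_0|\tau|s^{2d}$.
- Replacing $\hat A,\hat B$ by $A,B$ contributes $O(\varepsilon^{-2}|\tau|^{2d+1})=o(1)|\tau|s^{2d}$.
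- The cubic term in (H1) and the dependence of the $\pi_k$ on $r$ each contribute $O(\sigma\varepsilon^{-3d})=O(\varepsilon)$.

For bounded $s$, the expansions of $A$ and $B$ give

$$\begin{aligned}(\zeta-m_-A)/\sigma&=y+(v-s+\kappa)+O(\varepsilon),\\ (\eta-m_+B)/\sigma&=y-(v-s+\kappa)+O(\varepsilon).\end{aligned} \tag{15}$$

If $y$ and $v$ are bounded too, then (13)–(15) yield

$$\sigma^{-2}g_\varepsilon=\sigma^{-2}g_0+2y^2+2\lambda^2F(\gamma^{-1}(s,v))+O(\varepsilon). \tag{16}$$

*Step 3: the tilted inequality is almost valid.* We claim that

$$\iota_\varepsilon:=\max\{0,-\inf\nolimits_Tg_\varepsilon\}=O(\varepsilon\sigma^2).$$

For small $\varepsilon$, (12) gives $g_\varepsilon>0$ on $T\setminus\mathcal U$. At a point of $T\cap\mathcal U$ with $g_\varepsilon\le0$,

$$c''\varrho^2\le g\le O(\sigma/\varepsilon)\,\varrho+O(\sigma^2\varepsilon^{-2d}).$$

So $\varrho=O(\sigma\varepsilon^{-d})$, and (14) applies. Since $g_0\ge0$ and $3C_0|\tau|\le1$, it gives

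$$\Theta+2q(s)-q_*s^{2d}\le O(\varepsilon).$$

Hence $s$ and $\Theta$ are uniformly bounded. By (15), so are $y$ and $v$. As $v\ge0$, the three main terms on the right of (16) are nonnegative. This proves the claim.

*Step 4: passing to the limit.* The function

$$\Lambda_{\varepsilon,\gamma}(x,z):=\frac{g_\varepsilon(x)+\tilde f(x)-z+\iota_\varepsilon}{2\lambda^2\sigma^2}$$

is affine on $L\times\mathbb R$ and nonnegative on $\mathcal E^+(T)$.

For $\xi=(s,v)\in\mathbb H$, let $X_{\varepsilon,\xi}$ be the point of the graph of $\tilde f$ with these values of $s,v$ and with $r=0$, $y=0$. It lies over $T$ for small $\varepsilon$. At this point $\varrho=O(\sigma/\varepsilon)$, and $\sigma^{-2}g_0=O(\varepsilon)$ by (H2). Thus (16) gives

$$\Lambda_{\varepsilon,\gamma}(X_{\varepsilon,\xi})\longrightarrow F(\gamma^{-1}\xi)\qquad(\varepsilon\to0). \tag{17}$$

Suppose that $\mathcal E^+(T)$ is $d$-representable. Substitute the definable families $\Lambda_{\varepsilon,\gamma}$ and $X_{\varepsilon,\xi}$ into the decomposition of Lemma 2.2. For fixed $(\gamma,\xi)$, each $h_i$ and $\phi_j$ becomes a definable function of $\varepsilon$. By (17) it is bounded near zero, so it converges. The limits are definable in $(\gamma,\xi)$ and inherit the sign and rank conditions. Hence $F(\gamma^{-1}\xi)$ is $d$-split, contradicting Theorem 2.3. $\square$

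## 3. Results

Both constructions use Heron's identity

$$(w+t+j)(w+t-j)(w-t+j)(t-w+j)=4j^2t^2-(w^2-t^2-j^2)^2. \tag{18}$$

They also use the following fact. For $\alpha<0$ and distinct $c_j>0$, the Wronskian of the functions $(y+c_j)^\alpha$ at any $y>0$ is nonzero. Indeed, it is a nonzero multiple of the Vandermonde determinant of the numbers $1/(y+c_j)$. A regular change of parameter preserves this nonvanishing.

### 3.1. The squared geometric mean

*Proof of Theorem 1.2.* Take variables $t,w_1,\dots,w_{2d-1},\zeta,\eta$. Map them to $\mathbb R^{8d}$ by using the following affine functions as coordinates:

- the four factors in (18) with $w=w_j$, for $j=1,\dots,2d-1$;
- the four functions $t\pm\zeta$ and $1\pm\eta$.

This map is injective. Let $L$ be its image, which has dimension $2d+2$. Put $\tau:=t-1$ and $\omega_j:=\sqrt{t^2+j^2}$, and let $x^\circ$ be the ridge point with $t=1$. By the triangle inequality, $x^\circ\in\mathbb R^{8d}_{++}$.

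Set $\theta:=1/(4d)$ and $e_j:=(w_j^2-t^2-j^2)/(2jt)$. By (18), a positive multiple of $f$ equals

$$\tilde f=t\Big[(1-\zeta^2/t^2)(1-\eta^2)\prod_j(1-e_j^2)\Big]^{\theta}$$

near $x^\circ$. Hence $g:=(t-\tilde f)/\theta$ satisfies

$$g=g_0+\frac{\zeta^2}{t}+t\eta^2+O(\varrho^4),\qquad g_0=\frac t\theta\Big(1-\prod_j(1-e_j^2)^\theta\Big).$$

This gives (H1) with $A=t$ and $B=1/t$. The function $g_0$ is comparable to $\|r\|^2$, which gives (H2).

The Wronskian of the $2d+1$ functions $1,t,\omega_1,\dots,\omega_{2d-1}$ equals that of the second derivatives $\omega_j''=j^2(t^2+j^2)^{-3/2}$. It is nonzero at $t=1$, so (H3) holds.

Choose a rational simplex $P\subset\mathcal U\cap\mathbb R^{8d}_{++}\cap\{\zeta\ge\eta\}$ of dimension $2d+2$, with $x^\circ$ in the relative interior of a facet contained in $\{\zeta=\eta\}$. Condition (12) is vacuous for $T=P$, and Proposition 2.4 applies. $\square$

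### 3.2. Three linear inequalities

The subspace in Section 3.1 is cut out by many equations, and the exponents are special. To remove both features we apply Heron's identity in the space of Lagrange multipliers and then perturb it. Put $N:=8d$.

**Lemma 3.1** (A ridge in multiplier space). *Let $\beta_0>1$, and let $I\subset(0,\infty)$ be a compact interval with $1$ in its interior. There is $C>0$ such that every sufficiently small $\varepsilon>0$ admits a $\delta>0$ with the following property.*

*If (4) holds, then after renumbering the exponents there are affine functions $c_1,\dots,c_n$ of $(\mu,\nu)\in\mathbb R^2$, with $c_1=c_2=\mu$ and $c_3=c_4=1$, and an analytic curve $\nu=\nu(\mu)$, $\mu\in I$. Along this curve all $c_k$ are positive, and $\Psi:=\sum_ka_k\log c_k$ satisfies:*

1. *$\partial\Psi/\partial\nu=0$;*
2. *$\Psi=\mathrm{const}+\log\mu+E(\mu)$, where $E(1)=0$ and*

$$E\ge\frac\varepsilon C(\mu-1)^N,\qquad|E'|\le C\varepsilon|\mu-1|^{N-1},\qquad|E''|\le C\varepsilon;$$

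3. *some $2d+1$ of the functions $1/c_k$, $k\ge5$, have nonzero Wronskian at $\mu=1$.*

*Proof. Step 1: a product of affine functions on a hyperbola.* On the hyperbola $\nu=\sqrt{1+\mu^2}$ put $s:=\nu+\mu$, so that $s^{-1}=\nu-\mu$. Affine functions of $(\mu,\nu)$ restrict exactly to the functions $Q(s)/s$ with $Q$ a real polynomial of degree at most two. The point $\mu=1$ corresponds to $s_0:=1+\sqrt2$.

The polynomial

$$R(s):=(s-s_0)^{8d}+s^{4d}$$

has no real root. Its roots solve $\big((s-s_0)^2/s\big)^{4d}=-1$. They are simple, because the derivative of $(s-s_0)^2/s$ vanishes only at $\pm s_0$. Thus $R=Q_1\cdots Q_{4d}$ with pairwise coprime positive quadratics $Q_j$.

Let $q_j^\circ$ be the affine function that restricts to $Q_j/s$. On the hyperbola,

$$E_0:=\sum_j\log q_j^\circ=\log\big(1+(s-s_0)^Ns^{-4d}\big).$$

This function is comparable to $(\mu-1)^N$ on $I$.

*Step 2: perturbing Heron's identity.* Choose $\theta\in(0,\frac12)$ with $1+2\theta<\beta_0$. Consider the following $6d+6$ affine functions.

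| Functions | Nominal weight of each |
|---|---|
| $\mu$ | $1-2\theta$ |
| $\nu+\mu\pm1$ and $1\pm(\nu-\mu)$ | $\theta$ |
| $q_1,\dots,q_{4d}$, close to $q_1^\circ,\dots,q_{4d}^\circ$ | $\varepsilon$ |
| $\nu+\mu+j$ for $j=2,\dots,2d+2$ | $0$ |

Add $\varepsilon\chi_i$ to the $i$th weight, where $\chi$ is a small vector. Let $\Psi$ be the resulting weighted sum of logarithms. For $\varepsilon=0$, identity (18) gives

$$\Psi=\theta\log4+\log\mu+\theta\log\Big(1-\frac{(\nu^2-\mu^2-1)^2}{4\mu^2}\Big).$$

This has a nondegenerate maximum in $\nu$ along the hyperbola, where all the listed functions are positive. By the implicit function theorem, for $(\varepsilon,\chi,q)$ near $(0,0,q^\circ)$ there is a curve $\nu(\mu)$ over $I$ on which $\partial\Psi/\partial\nu=0$. It is jointly analytic in $\mu$ and the parameters.

Along this curve put $E:=\Psi-\theta\log4-\log\mu$. Since $E$ vanishes for $\varepsilon=0$, the quotient $\hat E:=E/\varepsilon$ is analytic as well. Because $\partial\Psi/\partial\nu=0$, its value at $\varepsilon=0$, $\chi=0$ is $\sum_j\log q_j$, restricted to the hyperbola.

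*Step 3: fixing the Taylor coefficients.* A variation of $q$ at $q^\circ$ changes the last expression by $\sum_j\dot Q_j/Q_j$, with arbitrary $\dot Q_j$ of degree at most two. By partial fractions, these variations are all the functions $\dot R/R$ with $\deg\dot R\le N$. They realize every Taylor polynomial of degree $N$ at $\mu=1$.

The implicit function theorem therefore gives a continuous choice $q=q(\varepsilon,\chi)$, with $q(0,0)=q^\circ$, for which $\hat E$ and $E_0$ have the same Taylor polynomial of degree $N$ at $1$.

As $(\varepsilon,\chi)\to0$, we have $\hat E\to E_0$ in $C^{N+1}(I)$. Hence $|\hat E-E_0|\le o(1)|\mu-1|^{N+1}$ on $I$. So there are $C$ and $\varepsilon_0>0$ such that the estimates in item 2 hold whenever $0<\varepsilon<\varepsilon_0$ and $\|\chi\|_\infty<\varepsilon_0$. The functions $1/(s+j)$ have nonzero Wronskian, so after decreasing $\varepsilon_0$ the last row of the table gives item 3.

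*Step 4: distributing the exponents.* Let $\varepsilon<\varepsilon_0$ satisfy $1+2\theta+4d\varepsilon<\beta_0$. Choose $\delta$ with

$$2\delta<\varepsilon\varepsilon_0,\qquad1+2\theta+4d\varepsilon+2\delta(6d+7)<\beta_0.$$

Treat the listed functions in turn. Assign to each one unused indices $k$ with $a_k\le\delta$, until it has at least two indices and their exponents sum to at least its nominal weight. The excess is at most $2\delta$, so it equals $\varepsilon\chi_i$ with $|\chi_i|<\varepsilon_0$.

By (4), this process can be completed and leaves at least two indices unused. Give all unused indices the constant function $1$, which does not change $\Psi$. $\square$

*Proof of Theorem 1.1.* Dilating $x$ multiplies $f$ by an arbitrary positive constant and preserves the form (5). We may therefore assume $\ell<1<u$ and impose these bounds on a positive multiple $\tilde f$ of $f$ of our choice. Apply Lemma 3.1 with $I=[1/(2u),\,2/\ell]$.

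*Step 1: the ridge.* Write $c_k=\alpha^0_k+\alpha^1_k\mu+\alpha^2_k\nu$, and define

$$L:=\{x:\ \alpha^0\cdot x=\beta-1,\ \ \alpha^2\cdot x=0\},\qquad t(x):=\alpha^1\cdot x.$$

For $\mu\in I$ put

$$\lambda:=1-\frac{\mu E'}{\beta-1},\qquad x_k^*(\mu):=\frac{a_k}{\lambda\,c_k(\mu,\nu(\mu))}.$$

Items 1 and 2 of the lemma give

$$\alpha^2\cdot x^*=0,\qquad t(x^*)=\frac{1+\mu E'}{\mu\lambda}.$$

Together with $\sum_kc_kx_k^*=\beta/\lambda$, this gives $\alpha^0\cdot x^*=\beta-1$. Thus $x^*\in L$.

We have $\log f(x^*)=\mathrm{const}-\beta\log\lambda-\log\mu-E$. For a suitable multiple $\tilde f$ of $f$, therefore,

$$\Delta:=\log\frac{t(x^*)}{\tilde f(x^*)}=E+\log(1+\mu E')+(\beta-1)\log\lambda=E+O(E'^2). \tag{19}$$

The error term is uniform for $\beta\ge\beta_0$, and it is $O(\varepsilon^2(\mu-1)^N)$. So we can fix $\varepsilon$, and with it $\delta$, depending only on $\beta_0,\ell,u,d$, such that:

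- $\lambda>0$ on $I$;
- $\Delta$ is comparable to $(\mu-1)^N$ on $I$;
- the map $\mu\mapsto t(x^*)$, which is $C^1$-close to $1/\mu$, is a diffeomorphism onto an interval $[t_-,t_+]$ with $t_-<\ell$ and $t_+>u$.

Put $x^\circ:=x^*(1)$ and $g:=t-\tilde f$. Then $t(x^\circ)=\tilde f(x^\circ)=1$.

For $x\in L$ we have

$$\sum_kc_kx_k=\beta-1+\mu\,t(x). \tag{20}$$

If moreover $t(x)=t(x^*)$, it follows that $\sum_ka_kx_k/x_k^*=\beta$. For such $x$ with positive coordinates,

$$\log\frac{t(x)}{\tilde f(x)}=\Delta+\sum_ka_k\Big(\frac{x_k}{x_k^*}-1-\log\frac{x_k}{x_k^*}\Big). \tag{21}$$

Every summand is nonnegative. So $x^*$ is the unique maximizer of $f$ on its slice of $L\cap\mathbb R^n_+$, and the ridge is definable.

*Step 2: conditions (H1)–(H3).* The ridge lies in

$$L_0:=\{x\in L:\ x_1/a_1=x_2/a_2,\ \ x_3/a_3=x_4/a_4\}.$$

Take affine coordinates $(\tau,w)$ on $L_0$ with $\tau=t-1$, and write the ridge as $w=\omega(\tau)$. Let $\mathbf e_k$ denote the unit vectors. The directions $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3-\mathbf e_4$ preserve both $L$ and $t$. Hence each $x\in L$ is uniquely of the form

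$$x=\bar x+k_1\zeta(\mathbf e_1-\mathbf e_2)+k_2\eta(\mathbf e_3-\mathbf e_4),\qquad\bar x\in L_0,$$

with constants $k_1,k_2>0$ to be chosen. The coordinates $\zeta$ and $\eta$ are positive multiples of $x_1/a_1-x_2/a_2$ and $x_3/a_3-x_4/a_4$. We regard them as linear forms on $\mathbb R^n$.

Expand $\tilde f$ in $\zeta$ and $\eta$. The linear terms cancel because $\bar x\in L_0$, and we obtain

$$g(x)=g(\bar x)+\tilde f(\bar x)\Big(\frac{C_1k_1^2\zeta^2}{\bar x_1^2}+\frac{C_2k_2^2\eta^2}{\bar x_3^2}\Big)+O(\varrho^3)$$

with constants $C_1,C_2>0$. In the coefficients of $\zeta^2$ and $\eta^2$ we may replace $\bar x$ by the ridge point with the same $\tau$, at a further cost of $O(\varrho^3)$.

Along the ridge, up to errors $O(|\tau|^{N-1})$,

$$\tilde f=t,\qquad x_1^*=a_1t,\qquad x_3^*=a_3.$$

For suitable $k_1,k_2$, condition (H1) therefore holds with $g_0=g|_{L_0}$, $A=t+O(\tau^2)$ and $B=1/t+O(\tau^2)$.

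Condition (H2) follows from (21), since $N\ge6d+3$. Condition (H3) follows from item 3 of the lemma: each $x_k^*$ equals $a_k/c_k$ times the common nonzero factor $1/\lambda$.

*Step 3: the polyhedron.* Define

$$P:=\{x\in\mathbb R^n_+:\ \alpha^2\cdot x\le0,\ \ \eta\le\zeta,\ \ \alpha^0\cdot x\le\beta-1\}.$$

It has the form (5). Since $P\cap L$ is a face of $P$,

$$\mathcal E^+(T\cap L)=\mathcal E^+(T)\cap(L\times\mathbb R).$$

It suffices to apply Proposition 2.4 to the closed set $T\cap L$. Near $x^\circ$ this set coincides with the half-space $\{\zeta\ge\eta\}$, so only (12) remains to be checked.

Let $x\in T\cap L$ with $x\ne x^\circ$. We claim that $g(x)>0$.

- If $t(x)>t_+$, then $g(x)\ge t_+-u>0$.
- If $t(x)\in[t_-,t_+]$, the claim follows from (21).
- The case $t(x)<t_-$ cannot occur. By concavity of $\log f$, we would have $\tilde f\ge\ell$ on the segment from $x$ to $x^\circ$. This segment crosses the slice $t=t_-$, where (21) gives $\tilde f\le t_-<\ell$.

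By (20) at $\mu=1$, the function $t$ grows at least linearly in $\|x\|$ on $L\cap\mathbb R^n_+$. Also $g\ge t-u$ on $T\cap L$. Together with the claim and compactness, this proves (12).

The hypotheses of Proposition 2.4 are unaffected if $P$ is intersected with $[0,M]^n$ for $M>\max_kx_k^\circ$. $\square$

### 3.3. Sharpness of the assumptions

The next proposition combines Belotti's secant inequality [1], the chord construction of [1,2], and the edge property of reverse convex constraints [18].

**Proposition 3.2** (The representable cases). *Let $a\in\mathbb R^n_{++}$ and $0<\ell<u<\infty$, and let $P\subseteq\mathbb R^n_+$ be a polyhedron.*

1. *The set $\mathcal E^-(T)$ is $3$-representable.*
2. *If $\beta\le1$ or $P$ is a cone, then $\mathcal E^+(T)$ and $\mathcal G(T)$ are $3$-representable.*

*Proof.* All representations below use closed cones $C_j$ only. This class is closed under convex hulls of finite unions, by the construction of [19]. Indeed, let $K=\{x:\exists y,\ Ax+By+b\in\mathcal C\}$ be nonempty, with $\mathcal C$ a product of such cones. The cone $\{(t,tx):t\ge0,\ x\in K\}$ is the projection to $(t,x)$ of the system

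$$Ax+By+tb\in\mathcal C,\qquad\|x\|^2\le tt',\qquad t,t'\ge0.$$

Adding these cones and setting $t=1$ gives the hull of a union.

Let $x$ lie in the relative interior of a face of $P$ of dimension at least two. If $f(x)=0$, then $f$ vanishes on that face. Otherwise choose a direction $v\ne0$ of the face with $\sum_ka_kv_k/x_k=0$. It has entries of both signs, so it determines a bounded chord of the face through $x$. By concavity of $\log f$, we have $f\le f(x)$ on this chord.

For $\xi>0$ put $D_\xi:=\operatorname{conv}\{x\in P:f(x)\le\xi\}$. By induction on the dimension of the face, $D_\xi$ is generated by the faces on which $f$ vanishes and by the points of edges and vertices where $f\le\xi$. These form finitely many polyhedra, so $D_\xi$ is $3$-representable. Moreover,

$$\operatorname{conv}\{x\in P:f(x)=\xi\}=D_\xi\cap\{f\ge\xi\}. \tag{22}$$

For the nontrivial inclusion, write a point $x$ of the right side with $f(x)>\xi$ as a convex combination of points with $f\le\xi$. Then move each of them toward $x$ until $f=\xi$. The set $\{f\ge\xi\}$ is described by three-dimensional power cones.

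For item 1, stop each chord where $f$ falls to $\ell$. This shows that $\mathcal E^-(T)$ is generated by the upward ray, the graph over the level $\ell$, and the graphs over the intersections of $T$ with edges and vertices. The last graphs are compact and planar, so their hulls are slices of closed definable three-dimensional cones. Together with (22), this proves item 1.

For item 2, put $h:=f$ if $\beta\le1$. If $\beta>1$, put

$$h:=\ell+\frac{u-\ell}{u^{1/\beta}-\ell^{1/\beta}}\big(f^{1/\beta}-\ell^{1/\beta}\big).$$

We claim that

$$\mathcal E^+(T)=\{(x,z):\ x\in D_u,\ f(x)\ge\ell,\ z\le\min\{u,h(x)\}\}.$$

The right side is convex and contains the hypograph. Conversely, let $x\in D_u$ with $f(x)\ge\ell$. If $f(x)>u$, then $(x,u)\in\mathcal E^+(T)$ by (22). If $f(x)\le u$ and $\beta\le1$, then $(x,h(x))$ is a graph point. If $f(x)\le u$, $\beta>1$ and $P$ is a cone, then $(x,h(x))$ lies between the graph points of levels $\ell$ and $u$ on the ray through $x$.

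This proves the claim, and $z\le h(x)$ is again a power-cone constraint. Finally, $\mathcal G(T)=\mathcal E^+(T)\cap\mathcal E^-(T)$ by [2, Lemma 3.8]. $\square$

On a two-variable cone with $n\ge3$, the monomial vanishes on every edge. The proof of item 1 then returns the flat lower envelope of [2].

**Corollary 3.3** (Degree dichotomy). *Fix $\beta>0$, $0<\ell<u<\infty$ and $d\ge3$. The bounded graph hull of $(x_1\cdots x_n)^{\beta/n}$ is $d$-representable for all $n$ and all polytopes in $\mathbb R^n_+$ if and only if $\beta\le1$.*

*Proof.* For $\beta\le1$ use Proposition 3.2. For $\beta>1$ use Theorem 1.1 with $\beta_0=\beta$ and $n\ge\beta/\delta$. $\square$

## 4. Discussion

### 4.1. Additional consequences

The inhomogeneous inequality can be a bound on a single variable.

**Corollary 4.1** (One variable bound). *In the setting of Theorem 1.1, suppose that $a_1,\dots,a_{n-1}$ satisfy (4). There is a cone $W\subseteq\mathbb R^n_+$, cut out by three homogeneous inequalities, such that the bounded graph hull is $3$-representable over $W$ but not $d$-representable over $W\cap\{x_n\le1\}$.*

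*Proof.* Apply Theorem 1.1 to the first $n-1$ variables. Define $W$ by replacing the right side $1$ in (5) with $x_n$. Proposition 3.2 applies to $W$. The face $x_n=1$ of $W\cap\{x_n\le1\}$ gives back the hull of Theorem 1.1. $\square$

Negative exponents are another limitation named in [2]. If both signs are allowed, Heron's identity shows that monomial hulls are as general as possible.

**Proposition 4.2** (Exponents of both signs). *Every nonempty compact convex semialgebraic set $K$ is an affine image of a face of $\mathcal G(P)$, for some monomial with exponents $\pm1$ and some polytope $P$ in the open positive orthant.*

*Proof.* The set $K$ is a finite union of sets defined by weak polynomial inequalities [20, Theorem 2.7.2]. Introducing squared slack variables shows that $K$ is a linear image of a compact real algebraic set $V$.

Introduce variables for all intermediate results and use $4XY=(X+Y)^2-(X-Y)^2$. We may then assume that $V$ is defined by affine equations and by equations $Y_j=X_j^2$ with $X_j,Y_j$ affine. The substitution $(X,Y)\mapsto(X+c,\,Y+2cX+c^2)$ lets us assume $X_j\ge2$ on $V$.

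The equation $Y=X^2$ says that $Y-1$ and $2X$ are the legs of a right triangle with hypotenuse $Y+1$. Apply (18) to these sides and divide by $4j^2t^2$. The result is a quotient of products of affine functions that are positive on $V$. It is at most $1$, with equality exactly when $Y=X^2$.

Choose a polytope that contains $V$, satisfies the affine equations, and keeps all these functions positive. Use the functions as coordinates, and let the monomial be the product of the quotients. Add cancelling pairs of positive coordinates to make the embedding injective. The face $z=1$ of the graph hull is then a copy of $\operatorname{conv}V$, which maps onto $K$. $\square$

### 4.2. Limitations and implications

The theorems concern exact finite formulations and do not restrict approximation. They show that a general method for convexifying monomials together with linear constraints must approximate, restrict the exponents or the domain, or use non-semidefinite constraints of growing dimension.

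The inequalities in (5) depend on the exponents and may involve many variables. The threshold $\delta$ comes from the implicit function theorem and is not computed. Monomials that fail (4), including those with positive integer exponents, are outside the scope of Theorem 1.1. We also do not decide whether two inequalities can already destroy representability.

## 5. Conclusion

For positive exponents and bounds $0<\ell<u$, the conic hull known on two-variable cones extends to all polyhedral cones in the orthant, and to all polyhedra there when the degree is at most one. It does not extend to polyhedra in any degree above one. Once the sufficiently small exponents sum to a fixed number greater than one, three linear inequalities can produce an upper envelope with no exact formulation by semidefinite constraints and a prescribed finite list of definable cones.

## Notations

| Symbol | Meaning |
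|---|---|
| $f$; $a$; $\beta$ | Monomial; exponent vector; degree. |
| $P$; $T$ | Polyhedron; its part with $\ell\le f\le u$. |
| $\mathcal E^+$; $\mathcal E^-$; $\mathcal G$ | Hulls of the hypograph, epigraph and graph. |
| $d$ | Dimension allowed for non-semidefinite constraints. |
| $\mathbb H$; $F$ | Half-plane group; the polynomial (8). |
| $g$ | Gap between an affine function and a multiple of $f$. |
| $\tau$; $\omega$ | Ridge parameter; ridge curve. |
| $\zeta,\eta$ | Coordinates transverse to the ridge. |

## References

1. Belotti P. Convex envelopes of bounded monomials on two-variable cones. *Math Program.* 2025;211:93–123.
2. Yang Y, Zhang Y. Flat lower envelopes solve bounded monomial convexification on two-variable cones. *Int J Optim Control Theor Appl.* 2026;16(4):1404–1420.
3. Anstreicher KM, Burer S, Park K. Convex hull representations for bounded products of variables. *J Glob Optim.* 2021;80:757–778.
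4. Santana A, Dey SS. The convex hull of a quadratic constraint over a polytope. *SIAM J Optim.* 2020;30(4):2983–2997.
5. Lee J, Skipper D, Speakman E. On the convex hull of the graph of a simple monomial. arXiv:2605.01493; 2026.
6. Scheiderer C. Spectrahedral shadows. *SIAM J Appl Algebra Geom.* 2018;2(1):26–44.
7. Fawzi H. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Commun Math Phys.* 2021;386:1319–1335.
8. Bodirsky M, Kummer M, Thom A. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312; 2022.
9. OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math; 2026.
10. Fawzi H. On representing the positive semidefinite cone using the second-order cone. *Math Program.* 2019;175:109–118.
11. Averkov G. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J Appl Algebra Geom.* 2019;3(1):128–151.
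12. Saunderson J. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J Optim.* 2020;30(1):1033–1047.
13. Gouveia J, Parrilo PA, Thomas RR. Lifts of convex sets and cone factorizations. *Math Oper Res.* 2013;38(2):248–264.
14. Cohen D, Denham G, Falk M, Varchenko A. Critical points and resonance of hyperplane arrangements. *Canad J Math.* 2011;63(5):1038–1057.
15. Wilkie AJ. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J Amer Math Soc.* 1996;9(4):1051–1094.
16. van den Dries L. *Tame Topology and O-minimal Structures.* Cambridge University Press; 1998.
17. Rockafellar RT. *Convex Analysis.* Princeton University Press; 1970.
18. Hillestad RJ, Jacobsen SE. Linear programs with an additional reverse convex constraint. *Appl Math Optim.* 1980;6:257–269.
19. Netzer T, Sinn R. A note on the convex hull of finitely many projections of spectrahedra. arXiv:0908.3386; 2009.
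20. Bochnak J, Coste M, Roy M-F. *Real Algebraic Geometry.* Springer; 1998.
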